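\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{Optimal Approximation Factors for Density Estimation\\ via a Tunable Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best constant with which one can compete, from samples, with the closest of $N$ candidate distributions in squared Hellinger distance. It is $2+\sqrt2$ if the output must be a candidate, and $2$ otherwise. In particular, this closes the gap between $2+\sqrt2$ and $3+2\sqrt2$ for robust Hellinger testing. We prove the result for every divergence generated by $\alpha$-loss, $\alpha\in[1/2,\infty]$, a family that also contains the Jensen--Shannon divergence and total variation. The first constant is determined by the margin at which a wrong prediction costs twice as much as a right one, and the second is always $2$. For finite $\alpha$, any larger constants are attained with an additive error of order $\log(N)/n$ from $n$ samples, on an arbitrary sample space.
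\end{abstract}

\section{Introduction}

In density estimation, the law $P$ of the data rarely belongs to the model that is fitted. Consider candidates $Q_1,\ldots,Q_N$ and a divergence $D$. An estimator $\hat Q$ has approximation factor $\gamma$ if $D(P,\hat Q)$ is at most $\gamma\min_jD(P,Q_j)$ plus a term that vanishes with the sample size, uniformly in $P$. The smallest such $\gamma$ measures the part of the cost of misspecification that more data cannot remove. It may depend on whether the estimator is \textit{proper}, i.e., required to return a candidate.

For total variation the answer is known. In \cite{yatracos}, Yatracos gives a proper estimator with factor $3$ (see also \cite{devroye}). In \cite{bkm}, Bousquet \textit{et al.}~prove that $3$ is optimal among proper estimators and that improper ones attain $2$, which matches a lower bound in \cite{chan}. The factor $2$ is obtained in \cite{bbkem} with a sample size that is optimal up to logarithmic factors.

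For the squared Hellinger distance, the tests of Le Cam \cite{lecam} and Birg\'e \cite{birge} and the $\rho$-estimators of Baraud \textit{et al.}~\cite{bbs} give a constant factor together with the fast remainder $\log(N)/n$ (see also \cite{suresh}). To our knowledge, the optimal factor has remained open even for $N=2$. In \cite{baraud}, Baraud constructs a test with factor $3+2\sqrt2\approx5.83$. In \cite{modak}, Modak \textit{et al.}~show that no test has a factor below $2+\sqrt2\approx3.41$.

In \cite{sypherd}, Sypherd \textit{et al.}~study a margin form of the $\alpha$-loss of Liao \textit{et al.}~\cite{liao}. It joins log-loss to the probability of error, and its optimal classifier is $\alpha$ times the log-odds. Total variation measures how well two distributions can be told apart under the probability of error, and we use $\alpha$-loss to carry the problem away from this endpoint. We find the optimal proper and improper factors for every $\alpha\in[1/2,\infty]$. The proper factor is $2+\sqrt2$ for the squared Hellinger distance and $1/\log_2(\sqrt5-1)\approx3.27$ for the Jensen--Shannon divergence, for any number of candidates. For total variation, the same argument removes the extra logarithmic factors in \cite{bbkem}. The main step is a pointwise inequality that replaces the comparison of two divergences by a bounded linear test. It rests on a single-crossing property that comes from the form of the optimal classifier.

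\section{Preliminaries}

\subsection{$\alpha$-loss}

Let $\sigma(z)=1/(1+e^{-z})$. The margin $\alpha$-loss of \cite{sypherd} can be written as
\begin{equation}\label{eq:loss}
\tilde l^\alpha(z)=\int_{\sigma(z)}^1 s^{-1/\alpha}\,ds .
\end{equation}
We take $\alpha\in[1/2,\infty]$; the extension below $\alpha=1$ appears in \cite{sypherd2}. The values $\alpha=1/2$, $1$ and $\infty$ give the exponential, logistic and sigmoid losses. Set $c_\alpha:=\tilde l^\alpha(0)\in[1/2,1]$ and $\ell:=\tilde l^\alpha/c_\alpha$.

\begin{prop}[{\cite[Thm.~1]{sypherd}, \cite{sypherd2}}]\label{prop:opt}
For $\alpha<\infty$ and $p,q>0$, the function $z\mapsto p\ell(z)+q\ell(-z)$ is minimized at $z=\alpha\log(p/q)$.
\end{prop}

Indeed, this function is convex in $s=\sigma(z)$, and it is stationary when $ps^{-1/\alpha}=q(1-s)^{-1/\alpha}$.

\subsection{Divergences from Binary Classification}

For $p,q\ge0$, the gain of the best margin over the margin $0$ is
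\begin{equation}\label{eq:d}
d(p,q):=\sup_{z\in\mathbb R}\big[p(1-\ell(z))+q(1-\ell(-z))\big].
\end{equation}
By Proposition~\ref{prop:opt},
\begin{equation}\label{eq:closed}
d(p,q)=\frac{(p^\alpha+q^\alpha)^{1/\alpha}-2^{1/\alpha-1}(p+q)}{1-2^{1/\alpha-1}},
\end{equation}
where $\alpha=1$ and $\alpha=\infty$ are understood as limits. The function $d$ is nonnegative, continuous, symmetric, convex and homogeneous of degree one, with $d(p,p)=0$ and $d(p,0)=p$. We abbreviate $d(x):=d(x,1)$. For distributions with densities $p,q$ with respect to a common measure, let
\begin{equation}
D_\alpha(P,Q):=\int d(p,q)\in[0,2].
\end{equation}
These are normalized Arimoto divergences \cite{ov}, whose connection with $\alpha$-loss is developed in \cite{kurri}. In particular, $D_{1/2}=H^2:=\int(\sqrt p-\sqrt q)^2$, $D_1$ is twice the Jensen--Shannon divergence in bits, and $D_\infty(P,Q)=\|P-Q\|_1$.

\subsection{Approximation Factors}

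Let $X_1,\ldots,X_n$ be drawn independently from an arbitrary distribution $P$, and write $\opt:=\min_{1\le j\le N}D_\alpha(P,Q_j)$. The next definition follows \cite{bkm}.

\begin{definition}\label{def:factor}
A factor $\gamma$ is achievable for $D_\alpha$ if, for every finite family of candidates on any measurable space and all $\epsilon,\delta>0$, there are $n$ and a possibly randomized estimator $\hat Q$ such that, for every $P$,
\begin{equation}
\Pr\big(D_\alpha(P,\hat Q)\le\gamma\,\opt+\epsilon\big)\ge1-\delta .
\end{equation}
It is properly achievable if $\hat Q$ can be required to be a candidate.
\end{definition}

The function $m\mapsto\tilde l^\alpha(-m)-2\tilde l^\alpha(m)$ is strictly increasing, negative at $0$, and positive for large $m$. Hence the following constant is well defined.

\begin{definition}\label{def:gamma}
Let $m_\alpha>0$ solve $\tilde l^\alpha(-m_\alpha)=2\tilde l^\alpha(m_\alpha)$. We set
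\begin{equation}
\gamma_\alpha:=\frac{\tilde l^\alpha(0)}{\tilde l^\alpha(0)-\tilde l^\alpha(m_\alpha)} .
\end{equation}
\end{definition}

\section{Results}

\subsection{From $\alpha$-loss to Linear Tests}

For $a,b\ge0$, let $\rho(a,b):=\min\{1,\alpha|\log(a/b)|\}$, with $\rho(a,b):=1$ if $ab=0$ or $\alpha=\infty$. This is the absolute value of the optimal margin, truncated at $1$. It is upper semicontinuous and satisfies the triangle inequality. The following estimates are proved in Appendix~A.

\begin{prop}\label{prop:basic}
For all $p,q,q'\ge0$:
\begin{itemize}
\item[(a)] $(\sqrt p-\sqrt q)^2\le d(p,q)\le|p-q|$;
\item[(b)] $|d(p,q)-d(p,q')|\le|q-q'|+2\sqrt{p|q-q'|}$;
\item[(c)] $p\,\rho(p,q)^2\le26\,\alpha\,d(p,q)$ if $\alpha<\infty$.
\end{itemize}
\end{prop}

By the Cauchy--Schwarz inequality, (a) and (b) give
\begin{equation}\label{eq:cont}
\|P-Q\|_1^2\le4D_\alpha(P,Q),\qquad
|D_\alpha(P,Q)-D_\alpha(P,Q')|\le\|Q-Q'\|_1+2\|Q-Q'\|_1^{1/2}.
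\end{equation}

We next construct the score used to rank the candidates. Let $\alpha<\infty$. Definition~\ref{def:gamma} says that $1-\ell(m_\alpha)=1/\gamma_\alpha$ and $1-\ell(-m_\alpha)=(2-\gamma_\alpha)/\gamma_\alpha$. Taking $z=m_\alpha$ in \eqref{eq:d} therefore yields
\begin{equation}\label{eq:tangent}
\gamma_\alpha\,d(p,q)\ge p-(\gamma_\alpha-2)q .
\end{equation}
The choice $p=q$ shows that $\gamma_\alpha\ge3$. By Proposition~\ref{prop:opt}, equality holds in \eqref{eq:tangent} when $p/q=x_\alpha:=e^{m_\alpha/\alpha}>1$. Thus,
\begin{equation}\label{eq:ratio}
3\le\gamma_\alpha=\frac{2+x_\alpha}{1+d(x_\alpha)}\le\frac{2+x_\alpha}{1+(\sqrt{x_\alpha}-1)^2}\le2+\sqrt2 .
\end{equation}
The last inequality is equivalent to $(\sqrt{x_\alpha}-\sqrt2)^2\ge0$. Since the second fraction is at least $3$, we also have $x_\alpha\le4$. Define
\begin{equation}\label{eq:f}
f(x):=\begin{cases}
d(x) & 0\le x\le1,\\
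\gamma_\alpha d(x) & 1\le x\le x_\alpha,\\
x-(\gamma_\alpha-2) & x\ge x_\alpha,
\end{cases}
\end{equation}
and let $F(r,a):=rf(a/r)$, extended continuously by $F(0,a):=a$. The third branch amounts to clipping the margin at $m_\alpha$, in the spirit of Huber's test \cite{huber}. For $\alpha=\infty$ we have $\gamma_\infty=3$, and we set $F:=d$.

\begin{prop}\label{prop:tests}
For all $r,a,b\ge0$ there are numbers $\phi$ and $\psi$, with $|\phi|\le14\rho(a,b)$ and $|\psi|\le14\rho(r,b)$, such that, for every $p\ge0$,
\begin{align}
d(p,a)-\gamma_\alpha d(p,b)&\le F(r,a)-F(r,b)+\phi\,(p-r),\label{eq:proper}\\
d(p,r)-2d(p,b)&\le\psi\,(p-r).\label{eq:improper}
\end{align}
\end{prop}

The proof is in Appendices~B and~C. Here $p$ stands for the unknown density, $a$ and $b$ for two candidates, and $r$ for a forecast of $p$. The right-hand sides are affine in $p$, so their integrals can be estimated from samples. Moreover, $F(r,a)-F(r,b)$ is a difference of scores, so the candidate with the least score makes it nonpositive against all competitors at once.

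\subsection{Statistical Guarantees}

It remains to produce forecasts that pass the tests $\phi$ and $\psi$, which themselves depend on the forecast. We do so by defensive forecasting \cite{vovk}, with the multiplicative update of \cite{cms}, and we average the forecasts as in \cite{yang}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Fix $\alpha\in[1/2,\infty]$, candidates $Q_1,\ldots,Q_N$ with $N\ge2$, a sample size $n$, and $\delta\in(0,1)$. Let $L:=\log(N/\delta)$.
\begin{itemize}
\item[(a)] If $\alpha<\infty$ and $\eta\in(0,1]$, there are estimators $\hat\imath$ and $\hat R$ such that, for every $P$, with probability at least $1-\delta$,
\begin{equation}
D_\alpha(P,Q_{\hat\imath})\le(\gamma_\alpha+\eta)\,\opt+\frac{C\alpha L}{\eta n},\qquad
D_\alpha(P,\hat R)\le(2+\eta)\,\opt+\frac{C\alpha L}{\eta n}.
\end{equation}
\item[(b)] There are estimators $\hat\imath$ and $\hat R$ such that, for every $P$, with probability at least $1-\delta$,
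\begin{equation}
D_\alpha(P,Q_{\hat\imath})\le\gamma_\alpha\,\opt+C\sqrt{L/n},\qquad
D_\alpha(P,\hat R)\le2\,\opt+C\sqrt{L/n}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Reduction to finitely many cells.} Let $\mu:=N^{-1}\sum_jQ_j$, so that $dQ_j/d\mu\in[0,N]$. Partition the space into finitely many cells $A_c$ according to the integer parts of $n^2\,dQ_j/d\mu$, $1\le j\le N$, and merge the $\mu$-null cells into a cell of positive measure. Put $\mu_c:=\mu(\cdot\,|A_c)$ and $q_{j,c}:=Q_j(A_c)$. Then $\|Q_j-\sum_cq_{j,c}\mu_c\|_1\le n^{-2}$. By \eqref{eq:cont}, replacing $Q_j$ with $\sum_cq_{j,c}\mu_c$ changes $D_\alpha(P,Q_j)$ by at most $3/n$ for every $P$. Both remainders absorb this error, so we assume that $Q_j=\sum_cq_{j,c}\mu_c$. The distribution $P$ remains arbitrary.

\textit{The estimators.} Let $\mathcal K:=\{0,\ldots,N\}\times\{1,\ldots,N\}$. Given a probability vector $r=(r_c)$, let $\mathcal S(r)$ be the set of arrays $(\phi_{ij}(c))$, indexed by $(i,j)\in\mathcal K$ and by the cells, such that:
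\begin{itemize}
\item for $i\ge1$, $\phi_{ij}(c)$ meets the requirements on $\phi$ in Proposition~\ref{prop:tests} for $(r,a,b)=(r_c,q_{i,c},q_{j,c})$;
\item $\phi_{0j}(c)$ meets the requirements on $\psi$ for $(r,b)=(r_c,q_{j,c})$.
\end{itemize}
The set $\mathcal S(r)$ is nonempty and convex, all entries lie in $[-14,14]$, and $\mathcal S$ has a closed graph. We regard each $\phi_{ij}$ as a function that is constant on cells.

Start with weights $w_{1,ij}=1$. At round $t$, consider the correspondence
\begin{equation}
(r,\phi)\mapsto\Big(\operatorname*{arg\,max}_{r'}\sum_cr'_c\sum_{(i,j)\in\mathcal K}w_{t,ij}\phi_{ij}(c)\Big)\times\mathcal S(r)
\end{equation}
on the product of the probability simplex and a cube. It has a closed graph and nonempty convex values, so Kakutani's theorem \cite{kakutani} gives a fixed point $(r_t,\phi_t)$. With $R_t:=\sum_cr_{t,c}\mu_c$, this means that $\phi_t\in\mathcal S(r_t)$ and
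\begin{equation}\label{eq:defensive}
\sum_{(i,j)\in\mathcal K}w_{t,ij}\big(\phi_{t,ij}(x)-\E_{R_t}\phi_{t,ij}\big)\le0\quad\text{for every }x .
\end{equation}
Now observe $X_t$ and, for a parameter $\lambda\in(0,1/56]$, set
\begin{equation}
\xi_{t,ij}:=\phi_{t,ij}(X_t)-\E_{R_t}\phi_{t,ij}\in[-28,28],\qquad
w_{t+1,ij}:=w_{t,ij}(1+\lambda\xi_{t,ij}).
\end{equation}
Let $U_{t,i}:=\sum_cF(r_{t,c},q_{i,c})$. After $n$ rounds, return
\begin{equation}
\hat\imath\in\operatorname*{arg\,min}_{1\le i\le N}\sum_{t=1}^nU_{t,i},\qquad \hat R:=\frac1n\sum_{t=1}^nR_t .
\end{equation}
All choices depend on the data only through finitely many cell labels, so they are measurable.

\textit{Every test is passed on average.} By \eqref{eq:defensive}, the total weight never increases. Hence $\prod_t(1+\lambda\xi_{t,ij})\le|\mathcal K|$ for each $(i,j)$. Let $\E_t$ denote expectation given $X_1,\ldots,X_{t-1}$. The variable
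\[
\prod_{t=1}^n\frac{(1+\lambda\xi_{t,ij})^{-1}}{\E_t[(1+\lambda\xi_{t,ij})^{-1}]}
\]
has mean one. By Markov's inequality and the union bound, with probability at least $1-\delta$ it is at most $|\mathcal K|/\delta$ for all $(i,j)$. We work on this event. Since $|\mathcal K|\le N^3$,
\[
-\sum_t\log\E_t[(1+\lambda\xi_{t,ij})^{-1}]\le\log(|\mathcal K|^2/\delta)\le6L .
\]
Using $-\log y\ge1-y$ and $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, we obtain
\begin{equation}\label{eq:pass}
\frac1n\sum_t\E_t\xi_{t,ij}\le\Lambda+\frac{2\lambda}n\sum_t\E_t\xi_{t,ij}^2,\qquad\Lambda:=\frac{6L}{\lambda n}.
\end{equation}

\textit{First and second moments.} Write $\Delta_{t,0}:=D_\alpha(P,R_t)$ and, for $i\ge1$, $\Delta_{t,i}=\Delta_i:=D_\alpha(P,Q_i)$. On the cell $A_c$, let $p$ and $u$ be the densities of $P$ and $\mu_c$ with respect to $P+\mu$. Inequalities \eqref{eq:proper} and \eqref{eq:improper} remain valid, with the same $\phi$ and $\psi$, when $(r,a,b)$ is multiplied by $u$. This follows from homogeneity if $u>0$ and from continuity if $u=0$. Integrating them gives, for $i,j\ge1$,
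\begin{equation}\label{eq:first}
\Delta_i-\gamma_\alpha\Delta_j\le U_{t,i}-U_{t,j}+\E_t\xi_{t,ij},\qquad
\Delta_{t,0}-2\Delta_j\le\E_t\xi_{t,0j}.
\end{equation}
Let $j$ attain $\opt$, and put $\bar\Delta:=n^{-1}\sum_t\Delta_{t,0}$. By convexity, $D_\alpha(P,\hat R)\le\bar\Delta$. Combining \eqref{eq:pass}, \eqref{eq:first} and the definition of $\hat\imath$,
\begin{equation}\label{eq:master}
\Delta_{\hat\imath}-\gamma_\alpha\opt\le\Lambda+\frac{2\lambda}n\sum_tv_{t,\hat\imath},\qquad
\bar\Delta-2\,\opt\le\Lambda+\frac{2\lambda}n\sum_tv_{t,0},
\end{equation}
where $v_{t,i}:=\E_t\xi_{t,ij}^2$. Part (b) follows from $v_{t,i}\le28^2$ with $\lambda=\sqrt{L/n}$. If this value exceeds $1/56$, then (b) is trivial because $D_\alpha\le2$.

Now let $\alpha<\infty$. The triangle inequality for $\rho$ and Proposition~\ref{prop:basic}(c) give
\[
p\,\rho(a,b)^2\le p\,\rho(au,bu)^2\le52\alpha\,[d(p,au)+d(p,bu)].
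\]
Therefore $\E_P\phi_{t,ij}^2\le C_1\alpha(\Delta_{t,i}+\opt)$ for all $i\ge0$, where $C_1:=14^2\cdot52$. By \eqref{eq:cont}, we also have $(\E_t\xi_{t,ij})^2\le14^2\|P-R_t\|_1^2\le C_1\alpha\Delta_{t,0}$. Hence,
\begin{equation}
v_{t,i}=\operatorname{Var}_P(\phi_{t,ij})+(\E_t\xi_{t,ij})^2\le C_1\alpha(\Delta_{t,i}+\opt+\Delta_{t,0}).
\end{equation}
Choose $\lambda:=\eta/(20C_1\alpha)\le1/56$. Then \eqref{eq:master} becomes
\[
\Delta_{\hat\imath}-\gamma_\alpha\opt\le\Lambda+\frac\eta{10}(\Delta_{\hat\imath}+\opt+\bar\Delta),\qquad
\bar\Delta-2\,\opt\le\Lambda+\frac\eta{10}(2\bar\Delta+\opt).
\]
The second inequality gives $\bar\Delta\le(2+\eta)\opt+2\Lambda$. Substituting this into the first and using $\gamma_\alpha\le4$ gives $\Delta_{\hat\imath}\le(\gamma_\alpha+\eta)\opt+2\Lambda$. This proves (a).
\end{proof}

For $\alpha=\infty$, part (b) attains the factor $2$ and additive error $\epsilon$ in total variation with $O(\log(N/\delta)/\epsilon^2)$ samples.

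\subsection{Optimality of the Factors}

The converse uses the birthday argument found in \cite{chan,bkm,modak}: a sample cannot distinguish a continuous distribution from one carried by many random atoms. The case $\alpha=\infty$ of the next theorem is due to \cite{yatracos,chan,bkm}, and the proper lower bound for $\alpha=1/2$ is due to \cite{modak}.

\begin{theorem}\label{thm:lower}
For every $\alpha\in[1/2,\infty]$, the smallest properly achievable factor for $D_\alpha$ is $\gamma_\alpha$, and the smallest achievable factor is $2$.
\end{theorem}

\begin{proof}
Achievability is Theorem~\ref{thm:upper}(b). In view of the cited results, it suffices to prove the lower bounds for $\alpha<\infty$. Let $V_1,V_2$ be the uniform distributions on two disjoint intervals, and let $V_0$ be a point mass outside them. For $k=1,2$, let $W_k$ be the empirical distribution of $M$ independent draws from $V_k$. Every realization of $W_k$ is singular to $V_k$. On the other hand, $n$ draws from $W_k$ can be coupled with $n$ draws from $V_k$ so that they agree unless an atom is selected twice. Thus, after averaging over $W_k$, replacing a mixture component $V_k$ by $W_k$ changes the probability of any event determined by the sample by at most $n^2/M$.

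\textit{Proper estimators.} For small $s>0$ and $k=1,2$, put
\[
Q_k:=(1-x_\alpha s)V_0+x_\alpha sV_k,\qquad P_k:=(1-2s)V_0+sV_k+sW_{3-k}.
\]
The function $d$ is smooth near $(1,1)$, where it vanishes together with its gradient. So the point mass contributes $O(s^2)$, and
\[
D_\alpha(P_k,Q_k)=s(1+d(x_\alpha))+O(s^2),\qquad D_\alpha(P_k,Q_{3-k})=s(2+x_\alpha)+O(s^2).
\]
Neither value depends on $M$ or on the atoms. Let $\gamma<\gamma_\alpha$. By \eqref{eq:ratio}, we can fix $s,\epsilon>0$ such that $D_\alpha(P_k,Q_{3-k})>\gamma D_\alpha(P_k,Q_k)+\epsilon$. A proper estimator satisfying Definition~\ref{def:factor} with $\delta=1/3$ must then return $Q_k$ with probability at least $2/3$ under every realization of $P_k$. Letting $M\to\infty$, it returns each of $Q_1$ and $Q_2$ with probability at least $2/3$ under $(1-2s)V_0+sV_1+sV_2$. This is impossible.

\textit{Arbitrary estimators.} Take $Q_1:=(1-s)V_0+sV_1$, $Q_2:=V_0$ and $P':=(1-s)V_0+sW_1$. Then $D_\alpha(P',Q_1)=2s$ and $D_\alpha(P',Q_2)=s+O(s^2)$. Suppose that $\hat Q$ satisfies Definition~\ref{def:factor} with factor $\gamma$ and $\delta=1/3$. Under $Q_1$, the event $\{D_\alpha(Q_1,\hat Q)\le\epsilon\}$ has probability at least $2/3$. For large $M$, it therefore has probability greater than $1/3$ under some realization of $P'$. Consequently, some distribution $R$ satisfies both $D_\alpha(Q_1,R)\le\epsilon$ and $D_\alpha(P',R)\le\gamma D_\alpha(P',Q_2)+\epsilon$. By \eqref{eq:cont},
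\[
2s=D_\alpha(P',Q_1)\le\gamma(s+O(s^2))+O(\epsilon^{1/4}).
\]
Letting $\epsilon\to0$ and then $s\to0$ gives $\gamma\ge2$.
\end{proof}

We record two consequences for the Hellinger distance. The first shows that any fixed slack above $2+\sqrt2$ permits robust testing with $O(\log(2/\delta)/H^2(Q_1,Q_2))$ samples, as in the well-specified problem. The second extends the optimal factor to infinite models.

\begin{corollary}\label{cor}
There is a universal constant $C'$ such that the following hold for all $\eta\in(0,1]$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $Q_1\ne Q_2$ and $n\ge C'\log(2/\delta)/(\eta^2H^2(Q_1,Q_2))$, there is a test that returns $k\in\{1,2\}$ with probability at least $1-\delta$ whenever $(2+\sqrt2+\eta)H^2(P,Q_k)\le H^2(P,Q_{3-k})$.
\item[(b)] If a set of distributions $\mathcal M$ contains an $\epsilon$-net of size $N\ge2$ for the metric $H$, there is an estimator $\hat Q\in\mathcal M$ such that, for every $P$, with probability at least $1-\delta$,
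\begin{equation}
H^2(P,\hat Q)\le(2+\sqrt2+\eta)\inf_{Q\in\mathcal M}H^2(P,Q)+\frac{C'}\eta\Big(\epsilon^2+\frac{\log(N/\delta)}n\Big).
\end{equation}
\end{itemize}
\end{corollary}

Appendix~D contains the proof.

\subsection{Numerical Values}

For several values of $\alpha$, the equation in Definition~\ref{def:gamma} can be solved exactly in terms of $s=\sigma(m_\alpha)$. For log-loss it reads $1-s=s^2$, and for $\alpha=2$ it reads $\sqrt{1-s}=2\sqrt s-1$. Table~\ref{table} lists the resulting factors.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|l|c|}
\hline
$\alpha$ & Divergence & $\sigma(m_\alpha)$ & Proper factor $\gamma_\alpha$ & Improper factor\\
\hline
$1/2$ & squared Hellinger & $2-\sqrt2$ & $2+\sqrt2\approx3.414$ & $2$\\
$1$ & Jensen--Shannon & $(\sqrt5-1)/2$ & $1/\log_2(\sqrt5-1)\approx3.271$ & $2$\\
$2$ & Arimoto, order $2$ & $16/25$ & $(2-\sqrt2)/(8/5-\sqrt2)\approx3.153$ & $2$\\
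$\infty$ & total variation & $2/3$ & $3$ & $2$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Optimal approximation factors. The last row was previously known.}
\label{table}
\end{table}

\section{Concluding Remarks}

We have determined the optimal proper and improper approximation factors along the $\alpha$-loss family, from the squared Hellinger distance to total variation. For finite $\alpha$, both can be approached at the fast rate. The results are statistical: our estimators solve a fixed-point problem over a partition that may be very large, and we make no claim about running time. It remains to find efficient versions, and to replace the covering number in Corollary~\ref{cor} by the local dimensions available for $\rho$-estimators \cite{bbs}. The range $\alpha<1/2$, where the monotonicity used in Lemma~\ref{lem:cross} is reversed, is also not covered.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:basic}}

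For $\alpha<\infty$ and $p,q>0$, Proposition~\ref{prop:opt} and \eqref{eq:d} give $\partial_pd(p,q)=1-\ell(\alpha\log(p/q))$. Differentiating once more,
\begin{equation}\label{eq:curv}
\partial_p^2d(p,q)=\frac\alpha{c_\alpha}\,p^{\alpha-2}q^\alpha(p^\alpha+q^\alpha)^{1/\alpha-2}.
\end{equation}
In particular, $d(1)=d'(1)=0$ and
\begin{equation}\label{eq:omega}
d''(x)=x^{-3/2}\omega(\log x),\qquad\omega(u):=\frac\alpha{c_\alpha}\Big(2\cosh\frac{\alpha u}2\Big)^{1/\alpha-2}.
\end{equation}
Since $\alpha\ge1/2$, the function $\omega$ is nonincreasing in $|u|$ and is at most $2\alpha$.

(a) The case $\alpha=\infty$ is immediate. Otherwise, by symmetry and homogeneity, it suffices to consider $d(x)$ for $x\in[0,1]$. Convexity gives $d(x)\le1-x$. The function $G(x):=d(x)-(\sqrt x-1)^2$ satisfies $G(0)=G(1)=G'(1)=0$ and $G''(x)=x^{-3/2}(\omega(\log x)-1/2)$. Hence it is concave on $[0,x_0]$ and convex on $[x_0,1]$ for some $x_0\in[0,1]$. It is nonnegative on $[x_0,1]$, where it lies above its tangent at $1$. It is then nonnegative on $[0,x_0]$ by concavity.

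(b) The function $K(q):=p+q-d(p,q)=\inf_z[p\ell(z)+q\ell(-z)]$ is concave and nondecreasing, with $K(0)=0$. Thus $|K(q)-K(q')|\le K(|q-q'|)$. By (a), this is at most $2\sqrt{p|q-q'|}$.

(c) We may assume that $p=1$. For $|u|\le1/\alpha$, we have $\omega(u)\ge\alpha(2\cosh\frac12)^{-2}\ge\alpha/5.1$. Since $|u|\le2$, we also have $|e^{u/2}-1|\ge(1-e^{-1})|u|/2\ge0.316|u|$. Integrating \eqref{eq:omega} twice from $1$,
\[
d(e^u)\ge\frac{2\alpha}{5.1}(e^{u/2}-1)^2\ge\frac{\alpha u^2}{26}.
\]
This is the claim when $|\log q|\le1/\alpha$. For all other $q\ge0$ we have $\rho(1,q)=1$, and $d(q)\ge1/(26\alpha)$ because $d$ is monotone on each side of $1$.

\subsection{Background for Proposition~\ref{prop:tests}}

We need a criterion for a function $g$ on $[0,\infty)$ to have an affine majorant with a prescribed value $B$ at $1$, i.e., for the existence of $\phi\in\mathbb R$ such that
\begin{equation}\label{eq:major}
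g(p)\le B+\phi\,(p-1)\quad\text{for all }p\ge0 .
\end{equation}

\begin{lemma}\label{lem:major}
Let $g$ be continuous, concave to the left of some $p_0\in[0,\infty]$, and convex to its right. Suppose that $g(p)/p\to\beta\in\mathbb R$ as $p\to\infty$, and that $g(p)+\beta(1-p)\le B$ for all $p\in[0,1]$. Then \eqref{eq:major} holds for some $\phi$.
\end{lemma}

\begin{proof}
Let $G(p):=g(p)-\beta p$. To the right of $p_0$, it is convex and $o(p)$, hence nonincreasing. The running maximum $\hat G(p):=\max_{0\le u\le p}G(u)$ is concave and nondecreasing to the left of $p_0$, and constant to its right. It is therefore concave. So $\hat G(p)+\beta p$ is a concave majorant of $g$ whose value at $1$ is at most $B$. Any supergradient at $1$ serves as $\phi$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\alpha\in[1/2,\infty)$, let $x,y,\gamma>0$, and put $g(p):=d(p,x)-\gamma d(p,y)$. Then \eqref{eq:major} holds for some $\phi$ in each of the following cases:
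\begin{itemize}
\item[(i)] $x\ge y$, and $g(p)\le B+(\gamma-1)(1-p)$ for all $p\in[0,1]$;
\item[(ii)] $x\le y$, and $d(\theta x)-\gamma d(\theta y)+(1-\theta)(x-\gamma y)\le B$ for all $\theta\in[0,1]$.
\end{itemize}
If, in addition, $M\ge0$ and $g(p)\le B+M|p-1|$ for all $p\ge0$, then one can take $|\phi|\le M$.
\end{lemma}

\begin{proof}
By \eqref{eq:curv}, $g''(p)$ has the sign of
\[
\Big(\frac xy\Big)^\alpha\Big(\frac{p^\alpha+y^\alpha}{p^\alpha+x^\alpha}\Big)^{2-1/\alpha}-\gamma .
\]
This is nondecreasing in $p$ if $x\ge y$, and nonincreasing if $x\le y$. In case (i), $g$ is thus concave and then convex, and Lemma~\ref{lem:major} applies with $\beta=1-\gamma$.

In case (ii), let $g^*(\theta):=d(\theta x)-\gamma d(\theta y)$, which equals $\theta g(1/\theta)$ for $\theta>0$. Its second derivative is $\theta^{-3}g''(1/\theta)$, so $g^*$ is concave and then convex. Lemma~\ref{lem:major}, with $\beta=x-\gamma y$, gives $g^*(\theta)\le B+\phi^*(\theta-1)$ for some $\phi^*$. Hence $g(p)=pg^*(1/p)\le B+(B-\phi^*)(p-1)$ for $p>0$, and also for $p=0$ by continuity.

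For the last assertion, suppose that $\phi>M$. Then $g(p)\le B+M(p-1)$ holds for $p\le1$ by \eqref{eq:major}, and for $p\ge1$ by assumption. So $\phi$ can be replaced by $M$. Similarly, $\phi<-M$ can be replaced by $-M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tests}}

It suffices to treat $r,a,b>0$. The other cases follow by taking limits of the bounded numbers $\phi$ and $\psi$ along a subsequence, since $d$ and $F$ are continuous and $\rho$ is upper semicontinuous. By homogeneity, we take $(r,a,b)=(1,x,y)$.

\subsubsection*{The case $\alpha=\infty$}
With $\psi:=\operatorname{sign}(y-1)$, convexity gives $|p-y|\ge|1-y|-\psi(p-1)$. By the triangle inequality,
\begin{align*}
|p-1|-2|p-y|&\le|1-y|-|p-y|\le\psi(p-1),\\
|p-x|-3|p-y|&\le|1-x|+|1-y|-2|p-y|\le|1-x|-|1-y|+2\psi(p-1).
\end{align*}
These are \eqref{eq:improper} and \eqref{eq:proper}. From now on, $\alpha<\infty$.

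\subsubsection*{Proof of \eqref{eq:proper}}
Write $\gamma=\gamma_\alpha$. The line $v\mapsto v-(\gamma-2)$ is tangent to $\gamma d$ at $x_\alpha$, and $d'(1)=0$. So the function $f$ in \eqref{eq:f} is convex and continuously differentiable on $(0,\infty)$, with $f(0)=1$ and $f'\le1$. Moreover,
\begin{equation}\label{eq:sandwich}
d\le f\le\gamma d .
\end{equation}
This is clear on $[0,x_\alpha]$. Beyond $x_\alpha$, the upper bound is \eqref{eq:tangent}, and the lower bound follows from $d'\le1=f'$.

We have $\partial_pF(p,x)=h(x/p)$, where $h(v):=f(v)-vf'(v)$. By convexity, $h$ is nonincreasing and at most $f(0)=1$. It equals $2-\gamma$ on $[x_\alpha,\infty)$. On $(0,x_\alpha)\setminus\{1\}$, \eqref{eq:omega}, \eqref{eq:ratio} and $x_\alpha\le4$ give
\[
|vh'(v)|=v^2f''(v)\le2\alpha\gamma\sqrt v\le14\alpha .
\]
Consequently, for all $p>0$,
\[
|h(x/p)-h(y/p)|\le M:=\min\{\gamma-1,\,14\alpha|\log(x/y)|\}\le14\rho(x,y).
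\]
Set $g(p):=d(p,x)-\gamma d(p,y)$ and $B:=f(x)-f(y)$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:lip}
g(p)\le F(p,x)-F(p,y)\le B+M|p-1|\quad\text{for all }p\ge0 .
\end{equation}
It remains to verify (i) or (ii) of Lemma~\ref{lem:cross}. If $x\ge y$, then (i) follows from \eqref{eq:lip} and $M\le\gamma-1$.

Suppose that $x\le y$, and let $J$ be the left-hand side of the inequality in (ii). Convexity gives $d(\theta x)\le f(\theta x)\le\theta f(x)+1-\theta$. Therefore,
\begin{equation}\label{eq:J}
J\le f(x)-\gamma d(\theta y)+(1-\theta)\big[1-f(x)-(\gamma-1)y\big].
\end{equation}
If $y\ge1$, we use $f(x)\ge0$ and $\gamma d(\theta y)\ge f(\theta y)\ge f(y)-(1-\theta)y$. Since $\gamma\ge3$,
\[
J\le B+(1-\theta)\big[1-(\gamma-2)y\big]\le B .
\]
If $y\le1$, we use that $f=d$ is nonincreasing on $[0,1]$. Then $f(x)\ge d(y)$ and $\gamma d(\theta y)\ge\gamma d(y)\ge f(y)+(1-\theta)(\gamma-1)d(y)$. Hence \eqref{eq:J} gives
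\[
J\le B+(1-\theta)\big[1-\gamma d(y)-(\gamma-1)y\big]\le B,
\]
where the last step follows from \eqref{eq:tangent} with $(p,q)=(1,y)$. Thus (ii) holds.

\subsubsection*{Proof of \eqref{eq:improper}}
We apply Lemma~\ref{lem:cross} with $x=1$, $\gamma=2$ and $B=0$. Proposition~\ref{prop:basic}(a) gives
\begin{equation}\label{eq:one}
g(p)=d(p,1)-2d(p,y)\le|p-1| .
\end{equation}
This verifies (i) when $y\le1$. When $y\ge1$, the left-hand side in (ii) is at most $(1-\theta)+(1-\theta)(1-2y)\le0$.

It remains to show that $g(p)\le14\rho(1,y)|p-1|$. If $\rho(1,y)\ge1/14$, this follows from \eqref{eq:one}. Otherwise $\rho(1,y)=\alpha|\log y|$ and $|\log y|\le1/7$, so $|y-1|\le2|\log y|$. For $p>0$, \eqref{eq:omega} gives
\[
|\partial_qd(p,1)|=|d(p)-pd'(p)|=\Big|\int_1^pvd''(v)\,dv\Big|\le4\alpha|\sqrt p-1|\le4\alpha|p-1| .
\]
By convexity of $d(p,\cdot)$,
\[
g(p)\le d(p,1)-d(p,y)\le4\alpha|p-1|\,|y-1|\le8\rho(1,y)|p-1| .
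\]
The case $p=0$ follows by continuity.

\subsection{Proof of Corollary~\ref{cor}}

Let $\gamma=2+\sqrt2$. In both parts we use the proper estimator of Theorem~\ref{thm:upper}(a), with $\alpha=1/2$ and with $\eta/2$ in place of $\eta$.

(a) Let $\Delta:=H^2(P,Q_{3-k})$. The triangle inequality gives $H^2(Q_1,Q_2)\le4\Delta$. If the bound of Theorem~\ref{thm:upper} holds and $\hat\imath\ne k$, then
\[
\Delta\le\frac{\gamma+\eta/2}{\gamma+\eta}\,\Delta+\frac{C\log(2/\delta)}{\eta n}.
\]
Since $2(\gamma+\eta)\le9$, it follows that $H^2(Q_1,Q_2)\le36C\log(2/\delta)/(\eta^2n)$. This contradicts the assumption on $n$ when $C'>36C$.

(b) Take the net as the family of candidates, and let $h_*:=\inf_{Q\in\mathcal M}H(P,Q)$. Then
\[
\opt\le(h_*+\epsilon)^2\le(1+\eta/10)h_*^2+(1+10/\eta)\epsilon^2 .
\]
The claim follows because $(\gamma+\eta/2)(1+\eta/10)\le\gamma+\eta$.

\end{document}
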